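# On the Computational Price of Linear Value Discrepancy in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning (BC) loses value quadratically in the horizon $H=1/(1-\gamma)$. Generative adversarial imitation learning (GAIL) loses it only linearly, provided that its min-max problem is solved. We ask whether any polynomial-time learner can keep this advantage when the policy shares parameters across states. The learner receives the full transition table of an MDP with $S$ states, and $m$ independent state-action pairs from an expert that is a lookup table with $d$ binary entries. Unlimited computation gives value discrepancy $O(H\sqrt{d/m})$. Under a standard cryptographic assumption, we prove that the optimal polynomial-time rate is $\min\{H,\,H^2d/m,\,H\sqrt{S/m}\}$, up to an arbitrarily small power of $H$. This is the better of BC and of GAIL without function approximation. We then measure the advantage that remains in large MDPs. To reach discrepancy $\varepsilon H$ for a small fixed $\varepsilon$, an unbounded learner needs $O(d)$ pairs and BC needs order $dH$. Every polynomial-time learner needs $\Omega(dH/\log H)$ pairs if noisy parities are subexponentially hard. We give a polynomial-time adversarial learner that needs only $O(dH/\sqrt{\log H})$.

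## 1 Introduction

Imitation learning replaces a reward signal with demonstrations. Behavioral cloning fits the expert's actions directly, and its errors compound along a trajectory (Ross and Bagnell, 2010). Adversary-based methods such as GAIL use the environment to match the expert's state-action distribution (Ho and Ermon, 2016).

Xu, Li and Yu (2019) quantified this difference for discounted MDPs. Their bound for BC scales as $H^2$ and their bound for GAIL as $H$. Their finite-sample result for GAIL (Theorem 6.2) assumes a suitable discriminator class and an accurate solution of the resulting min-max problem. With one discriminator parameter per state, that problem is a linear program, but the sample size must grow with $S$. With a small discriminator class, the sample size depends only on the policy class, but no general efficient method is known. The case for GAIL in large MDPs rests on having all three properties together: linear horizon dependency, generalization across states, and feasible computation.

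We show that they cannot be had together in general. The conclusion holds in a very favorable setting. The transitions are known, planning is easy, the expert is optimal, and supervised learning of the policy class amounts to filling in a table. Our results are the following.

1. **The polynomial-time rate (Theorem 5.1).** No efficient learner improves by a power of $H$ on the better of BC and tabular GAIL.
2. **At most a logarithmic gain (Theorem 5.2).** In large MDPs, every efficient learner has discrepancy $\Omega(\min\{H,H^2d/(m\log H)\})$.
3. **An unbounded gain (Theorem 6.1).** In every MDP, an efficient adversarial learner reaches any fixed relative accuracy with $O(dH/\sqrt{\log H})$ pairs.

The first two results rest on cryptographic assumptions, and Proposition 5.1 explains why assumptions of this kind are needed. The third is unconditional.

**Table 1.** Expected value discrepancy and sample complexity, without constants. The last column is for a small fixed $\varepsilon$, and its lower bound is for large $S$.

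| Learner | Time | Value discrepancy | Pairs for discrepancy $\varepsilon H$ |
|---|---|---|---|
| BC | polynomial | $H^2d/m$ | $dH$ |
| GAIL, tabular discriminators | polynomial | $H\sqrt{S/m}$ | $S$ |
| GAIL, Scheffé discriminators | exponential in $d$ | $H\sqrt{d/m}$ | $d$ |
| Any efficient learner (Section 5) | polynomial | $\ge H^{-o(1)}\min\{H,H^2d/m,H\sqrt{S/m}\}$ | $\ge dH/\log H$ |
| Our learner (Section 6) | polynomial | Theorem 6.1 | $dH/\sqrt{\log H}$ |

Section 2 gives the background and Section 3 reviews earlier work. Section 4 relates value discrepancy to pseudorandomness. Section 5 contains the lower bounds and Section 6 the algorithm. Longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

**Markov decision process.** An MDP has a set $\mathcal S$ of at most $S$ states, actions $\{0,1\}$, a transition table, an initial distribution, and a discount factor $\gamma=1-1/H$ for an integer $H\ge2$. Put $\mathcal X=\mathcal S\times\{0,1\}$. Rewards are functions $r:\mathcal X\to[0,1]$.

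Let $\tau$ be an independent time with $\Pr(\tau\ge t)=\gamma^t$. The state-action distribution $\rho_\pi$ of a policy is the law of $(s_\tau,a_\tau)$. We write $\rho_E$ for that of the expert $\pi_E$. The policy value is $V^\pi=H\,\mathbb E_{\rho_\pi}[r]$, so
$$|V^{\pi}-V^{\pi_E}|\le H\,D_{\rm TV}(\rho_\pi,\rho_E).\tag{1}$$
The distributions $\rho_\pi$ form a polytope $\Omega$, described by the Bellman flow equations. Each $\rho\in\Omega$ is realized by the policy $\pi(a|s)\propto\rho(s,a)$.

**Imitation learning.** A feature map $\phi:\mathcal S\to[d]$ defines the policies $\pi_\theta(s)=\theta_{\phi(s)}$ for $\theta\in\{0,1\}^d$. The expert is one of them. These policies are linear classifiers on one-hot features, and any class that shatters $d$ inputs contains a copy of them. Our lower bounds therefore extend to such classes.

The learner receives the transition table, the initial distribution, $H$, $\phi$, and $m$ independent pairs from $\rho_E$. It does not receive $r$ or $\theta$. Its output $\hat\pi$ may be randomized, may depend on the history, and may ignore $\phi$.

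Let $\rho_j$ be the $\rho_E$-mass of feature $j$. The expert's expected number of visits to feature $j$ at times $0,\dots,\tau$ is
$$\sum_{t\ge0}\gamma^t\Pr(\phi(s_t)=j)=H\rho_j.\tag{2}$$

### 2.2 Behavioral Cloning and Adversary-based Imitation Learning

BC copies the expert's action on each observed feature and acts arbitrarily on the others.

For a discriminator class $\mathcal D$, let $d_{\mathcal D}(\mu,\nu)=\sup_{D\in\mathcal D}|\mathbb E_\mu D-\mathbb E_\nu D|$. Following Xu, Li and Yu (2019), we model GAIL as minimizing $d_{\mathcal D}(\rho_\pi,\hat\rho)$, where $\hat\rho$ is the empirical distribution of the demonstrations. Two versions serve as benchmarks.

- *Tabular GAIL* uses $\mathcal D=[0,1]^{\mathcal X}$ and minimizes over $\Omega$. This is a linear program.
- *Scheffé GAIL* uses the indicators of the sets $\{x:\rho_{\pi_\theta}(x)>\rho_{\pi_{\theta'}}(x)\}$ and minimizes over $\theta$. This is the estimator of Yatracos (1985).

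### 2.3 Efficient Learners

A *polynomial regime* specifies $d,m,S$ as functions of $H$ such that, for some constant $c$,
$$H^{1/c}\le d\le S\le H^c,\qquad 1\le m\le H^c.$$
A learner is *efficient* if it runs in time $\mathrm{poly}(H)$ and its policy can be executed for $H$ steps in time $\mathrm{poly}(H)$. The lower bounds also allow non-uniform learners, that is, randomized circuits of polynomial size. Probabilities in the input are rationals of polynomial bit length. Algorithms may toss coins with such biases, since fair coins simulate them with exponentially small error.

**Assumption 1.** There is a pseudorandom function $F_k:\{0,1\}^n\to\{0,1\}$, with efficiently sampled keys and secure against polynomial-size circuits, such that $(k,x)\mapsto F_k(x)$ is in $\mathsf{NC}^1$.

This follows from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption, with keys stored in preprocessed form (Naor and Reingold, 2004).

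**Assumption 2 (learning parity with noise, LPN).** There is a rational $\eta\in(0,1/2)$ with the following property. Draw $k\in\mathbb F_2^\lambda$ uniformly. Consider independent samples $(a,\langle a,k\rangle+e)$ with $a$ uniform and $e\sim\mathrm{Ber}(\eta)$. For every constant $C$, circuits of size $2^{C\sqrt\lambda}$ distinguish these from uniform samples with advantage $o(1)$.

Hardness at this level is assumed, for example, by Yu and Zhang (2016). The algorithm of Blum, Kalai and Wasserman (2003) takes the much larger time $2^{O(\lambda/\log\lambda)}$.

## 3 Related Work

**Horizon dependency.** Ross and Bagnell (2010) established compounding errors for BC. Xu, Li and Yu (2019, 2020) contrasted them with the linear dependency of GAIL. Rajaraman et al. (2020) showed that known transitions help in tabular MDPs. Recent guarantees with function approximation assume access to a reward class or a value class (Zhou et al., 2026; Viano et al., 2026).

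With complete trajectories, Foster, Block and Misra (2024) showed that log-loss BC is already optimal in the worst case over policy classes. We use independent state-action pairs, the sampling model of Xu, Li and Yu (2019). In this model GAIL has a real statistical advantage, and we study its computational cost.

**Computational barriers.** The closest work is Rohatgi et al. (2025), who use noisy parities to show that error amplification is hard to avoid for a *misspecified* autoregressive class. Our class is well specified and trivial to fit, and our dynamics are an explicit table. Golowich, Moitra and Rohatgi (2024) separate exploration from regression cryptographically. Our learner has nothing to explore.

Cryptographic gaps in sample complexity go back to Decatur, Goldreich and Ron (1999). Encoding hard functions in automata and distributions goes back to Kearns and Valiant (1994) and Kearns et al. (1994). Bangachev et al. (2025) reduce dense noisy equations to sparse ones. Theorem 5.2 needs a reduction of that kind which also tolerates a linear number of noiseless equations about the secret.

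**Algorithmic ingredients.** Section 6 combines several known ideas:

- trajectory trees (Kearns, Mansour and Ng, 1999);
- greedy mixture likelihood (Li and Barron, 1999);
- backward policy search (Bagnell et al., 2003);
- signed extrapolation to unseen symbols (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016);
- decomposition into spread families (Alweiss et al., 2021; Kupavskii and Zakharov, 2024).

Ghoshal, Makarychev and Makarychev (2025) also use a partly revealed solution to optimize constraints.

## 4 Discrepancy Analysis with Known Transitions

We begin with the benchmarks. Their proofs are standard and are given in Appendix A.

**Lemma 4.1.** *The quantity $\mathbb E\sup_r|V^{\hat\pi}-V^{\pi_E}|$ is at most $H^2d/m$ for BC, at most $H\sqrt{S/m}$ for tabular GAIL, and at most $3H\sqrt{d/m}$ for Scheffé GAIL.*

GAIL gains over BC because a decision takes one step while its consequence may last $H$ steps. The demonstrations then show many consequences and few decisions. We construct environments in which the consequences determine the decisions statistically but are hard to invert.

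A *branching program* of length $\ell$ is a layered graph with one root and two terminals, labeled $0$ and $1$. Each inner node reads an input bit and has one outgoing edge for each value. Every path from the root to a terminal has $\ell$ edges.

**Definition 4.1 (reader MDP).** Let $G:\{0,1\}^\lambda\to\{0,1\}^N$, where each $G_i$ has a branching program of length $\ell$ with at most $w$ nodes. Fix an integer $B$ and $\alpha\in(0,1/2]$.

- For each $(b,i)\in[B]\times[N]$, the states include a copy of the program for $G_i$. Action $a$ follows edge $a$. The terminals $(b,i,0)$ and $(b,i,1)$ are absorbing.
- A node of block $b$ that reads bit $j$ has feature $(b,j)$. All terminals share one further feature, on which the expert plays $0$.
- With probability $\alpha$ the initial state is a uniform root. Otherwise it is a uniform terminal.
- The expert's table consists of keys $k_1,\dots,k_B\in\{0,1\}^\lambda$. The reward is $1$ at the terminals $(b,i,G_i(k_b))$ and $0$ elsewhere.

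This MDP has at most $BNw$ states and $B\lambda+1$ features. Its transitions are deterministic and do not depend on the keys. The expert is optimal among all policies.

**Lemma 4.2.** *Draw the keys independently from a common distribution. Suppose that $\ell\le H/2$ and*
$$\alpha\le\min\Big\{\frac12,\ \frac{HB}{16m\ell},\ \frac18\sqrt{\frac{BN}{m}}\Big\}.\tag{3}$$
*If a learner has $\mathbb E[V^{\pi_E}-V^{\hat\pi}]<\alpha H/8$, then some test distinguishes $G(k)$ from a uniform string with advantage at least $1/16$. The test draws $B-1$ keys, runs the learner and its policy once, and otherwise takes polynomial time.*

*Proof.* Let $p_{\rm err}$ be the probability that $\hat\pi$, started at a uniform root, reaches the unrewarded terminal. The expected discrepancy is $\alpha\gamma^\ell Hp_{\rm err}$. Since $\gamma^\ell\ge1/2$, we have $p_{\rm err}<1/4$.

Given $z\in\{0,1\}^N$, the test draws a uniform pair $(b,i)$ and keys for all blocks other than $b$. It produces each demonstration by drawing $s_0$ and $\tau$. If $s_0$ is a root of block $b$ and $\tau<\ell$, the test stops and rejects. Every other demonstration can be computed from the known keys and from $z$, used in place of $G(k_b)$. The test runs the learner, executes $\hat\pi$ from the root $(b,i)$, and accepts if it reaches $(b,i,z_i)$.

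The probability of stopping is at most $m\alpha\ell/(HB)\le1/16$. If $z=G(k)$, the simulation is otherwise exact, so the test accepts with probability at least $11/16$.

Now let $z$ be uniform. Condition on $(b,i)$, the other keys, and the other bits of $z$. Treat stopping as an extra outcome of a demonstration. Flipping $z_i$ only exchanges two probabilities $u$ and $u+v$ in the law of a demonstration, where
$$u=\frac{1-\alpha}{2BN},\qquad v=\frac{\alpha\gamma^\ell}{BN}.$$
The KL divergence between the two laws of the whole sample is therefore
$$mv\log(1+v/u)\le \frac{4m\alpha^2}{BN}\le\frac1{16}.$$
By Pinsker's inequality, $z_i$ is guessed with probability at most $\frac12(1+32^{-1/2})<10/16$. ∎

Take $G$ to be the identity on one uniform bit, and take $B=d-1$. No test has any advantage in this case. Together with Lemma 4.1, this shows that for $d\ge2$ and $S\ge3d$ the minimax rate *without* a time limit is
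$$\Theta\Big(\min\Big\{H,\ \frac{H^2d}{m},\ H\sqrt{\frac dm}\Big\}\Big).\tag{4}$$

## 5 Limits of Efficient Imitation

### 5.1 Horizon Dependency

A time limit replaces $d$ by $S$ in the last term of (4).

**Theorem 5.1.** *Suppose that Assumption 1 holds. Fix a polynomial regime, an efficient learner and $\xi>0$. For all large $H$, there is an instance with deterministic transitions and an optimal expert on which*
$$\mathbb E[V^{\pi_E}-V^{\hat\pi}]\ \ge\ H^{-\xi}\min\Big\{H,\ \frac{H^2d}{m},\ H\sqrt{\frac Sm}\Big\}.$$
*Conversely, running whichever of BC and tabular GAIL has the smaller bound attains this minimum on every instance.*

*Proof.* The converse is Lemma 4.1.

For the lower bound, take the security parameter $n=\lceil H^{\beta}\rceil$ for a small constant $\beta>0$. Barrington (1989) showed that a circuit of depth $D$ has a branching program of width five and length at most $4^D$. Hence the maps $k\mapsto F_k(x)$ have branching programs of a common length $\ell$. Let $w=n^{O(1)}$ bound both their number of nodes and the key length. Choose $\beta$ so that, for large $H$,
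$$w\le\min\{H^{\xi/3},\,H/4,\,d/4\}.$$

Set $B=\lfloor(d-1)/w\rfloor$ and $N=\lfloor S/(Bw)\rfloor\ge1$. Then $B\ge d/(2w)$ and $BN\ge S/(2w)$. Let $G(k)$ list the values of $F_k$ at $N$ fixed distinct inputs. The reader MDP has at most $S$ states and at most $d$ features.

Let $\alpha$ be the largest power of $1/2$ satisfying (3). Since $\ell\le w$,
$$\alpha\ge\frac1{64w^2}\min\{1,\ Hd/m,\ \sqrt{S/m}\}.$$
The test of Lemma 4.2 has size $\mathrm{poly}(H)=\mathrm{poly}(n)$, so its advantage tends to zero. For large $H$, the expected discrepancy is thus at least $\alpha H/8$ on average over the keys, and therefore for some fixed keys. Finally, $512w^2\le H^\xi$ for large $H$. ∎

For example, take $m=dH^{0.99}$ and $S\ge m$. Scheffé GAIL has discrepancy $O(H^{0.505})$, while every efficient learner has discrepancy $H^{1-o(1)}$.

In these instances the reward lies in a known class of at most $2^d$ functions. If that class is used as $\mathcal D$, the outer minimization over $\Omega$ is a linear program whose separation oracle is the inner maximization. The intractable step is therefore the training of the discriminator.

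### 5.2 Sample Complexity

For large state spaces, the factor $H^{\xi}$ can be reduced to one logarithm.

**Theorem 5.2.** *Suppose that Assumption 2 holds, and fix a polynomial regime with $S\ge H^2m^2$. There is $c_1>0$ such that, for every efficient learner and all large $H$, some instance with an optimal expert has*
$$\mathbb E[V^{\pi_E}-V^{\hat\pi}]\ \ge\ c_1\min\Big\{H,\ \frac{H^2d}{m\log H}\Big\}.$$

The proof is in Appendix B. Lemma 4.2 relied on a key that no demonstration touches. At the present sample size, the demonstrations expose a constant fraction of the expert's table. We hide an LPN secret in the subspace that they leave undetermined, in such a way that reading $O(\log H)$ entries produces a fresh LPN equation.

The hard instances above are drawn at random together with their experts. Any efficiently sampled example of this kind implies the existence of one-way functions.

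**Proposition 5.1.** *Suppose that a polynomial-time sampler, given $1^H$, draws instances together with their experts in a polynomial regime with efficiently computable parameters. Suppose that every efficient learner has expected discrepancy above $6H\sqrt{d/m}+1$ on these instances for all large $H$. Then one-way functions exist.*

## 6 Efficient Adversarial Imitation

We now show that the logarithm in Theorem 5.2 cannot be replaced by a constant. With about $dH/\ell$ demonstrations, an expert run may meet about $\ell$ unobserved features, and then BC fails. Our learner handles such runs for $\ell$ up to order $\sqrt{\log H}$.

### 6.1 Algorithm

Fix an integer $\ell\ge2$ and set
$$\delta=2^{-\ell},\qquad R=\frac{2^{\ell+1}}\delta,\qquad \beta=\frac{\delta}{R^2},\qquad T=\frac{\ell+1}{\beta\delta},\qquad M=\frac{2SR^2}{\delta^2}.$$
We describe the learner with three independent batches of sizes $m$, $\mathrm{Poisson}(m)$ and $m$. Their total exceeds $4m$ with probability at most $1/m$, so this affects only the constants in Theorem 6.1.

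**Step 1: cloning.** Copy the expert's action on each feature in the first batch. Let $U$ be the set of remaining features.

**Step 2: simulation.** Build $M$ independent trees. For each tree, draw $\tau$ and simulate the MDP up to time $\tau$, using the copied actions. When a run first meets a feature $j\in U$, split it into two branches. In branch $a$, play $a$ on feature $j$ from then on, and mark the edge with the *literal* $(j,a)$.

A completed run gives a leaf labeled $(s_\tau,a_\tau)$. A run that meets an $(\ell+1)$-th distinct feature of $U$ ends in a leaf labeled $\bot$. If $\tau>\ell H$, the whole tree is a single leaf labeled $\bot$.

Each tree has depth at most $\ell$. Let $h(u)$ be the set of literals on the path to node $u$. These literals have distinct features.

A *strategy* $\sigma$ chooses a child at every inner node. Let $g_\sigma$ be the law of the label it reaches in a uniformly chosen tree. Let $\nu$ be the average of two distributions on $\mathcal X\cup\{\bot\}$: the uniform distribution, and the law of the label of a uniformly chosen leaf of the forest. There are at most $M2^\ell$ leaves, so
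$$\frac1M\,\#\{\text{leaves labeled }x\}\le2^{\ell+1}\nu(x).\tag{5}$$

**Step 3: adversarial rounds.** Let $\hat\rho$ be the empirical distribution of the third batch, and put $q_1=\nu$. In round $t=1,\dots,T$, use the density ratio $\hat\rho/q_t$ as a reward. Compute a strategy $\sigma_t$ by Lemma 6.3 below, which uses the second batch. Then set
$$q_{t+1}=(1-\beta)q_t+\beta\big((1-\delta)g_{\sigma_t}+\delta\nu\big).$$

**Step 4: projection.** Draw $t\in[T]$ uniformly. Output the policy of a point of $\Omega$ closest to $q_t$ in $\ell_1$ distance.

Exact maximization of the reward in Step 3 is easy, but it would memorize the demonstrations. We need a strategy that does as well as the expert and has a short description.

A *rule* $(k,j,K,a)$ prescribes child $a$ at any node $u$ of depth $k$ that splits on $j$ and satisfies $K\subseteq h(u)$. Here $K$ is a set of at most $\ell$ literals. A list of rules defines a strategy: apply the first matching rule, and choose child $0$ if there is none.

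### 6.2 Sample Complexity

The first lemma uses signed weights to make the second batch act, in expectation, like one about $\ell$ times larger.

**Lemma 6.1.** *Let $\omega(k)=1-2(-4\ell)^k\,k!/(2k+2)!$. Then $\omega(0)=0$ and $|\omega(k)|\le2^{6\ell+1}$. The function $\kappa(\mu)=\mathbb E\,\omega(\mathrm{Poisson}(\mu))$ satisfies $0\le\kappa(\mu)\le1$ and $\mu(1-\kappa(\mu))\le1/\ell$.*

*Proof.* Since $(2k+2)!\ge2(k!)^2$, we have $|1-\omega(k)|\le(4\ell)^k/k!\le e^{4\ell}\le2^{6\ell}$. The power series of $1-\cos 2y$ gives
$$1-\kappa(\mu)=e^{-\mu}\sum_{k\ge0}\frac{2(-4\ell\mu)^k}{(2k+2)!}=e^{-\mu}\,\frac{\sin^2\sqrt{\ell\mu}}{\ell\mu}.$$
This lies between $0$ and $\min\{1,1/(\ell\mu)\}$. ∎

For the analysis, give the literal $e=(j,a)$ the weight $\kappa_e=\kappa(m\rho_j)\mathbf 1\{a=\theta_j\}$. For a set $K$ of literals, put $\kappa_K=\prod_{e\in K}\kappa_e$. Define the *damped expert* by $\rho'(\bot)=0$ and
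$$\rho'(x)=\frac1M\sum_{\text{leaves }u\text{ labeled }x}\kappa_{h(u)}\qquad(x\in\mathcal X).$$
Let $\rho^\circ$ be the expectation of $\rho'$ given the first batch.

**Lemma 6.2.** *We have $\rho^\circ\le\rho_E$ pointwise, and*
$$\mathbb E\|\rho_E-\rho^\circ\|_1\le\varepsilon_1:=\delta+\frac{2Hd}{m\ell},\qquad \mathbb E\|\rho'-\rho^\circ\|_1\le\frac\delta R.$$

**Lemma 6.3.** *The strategies $\sigma_1,\dots,\sigma_T$ can be computed in time polynomial in the input size and $2^\ell$, with two properties. Each is a list of at most $d\,2^{O(\ell^2)}$ rules. For each $t$,*
$$\mathbb E\Big[\mathbb E_{\hat\rho}[\rho'/q_t]-\mathbb E_{\hat\rho}[g_{\sigma_t}/q_t]\Big]\le3\delta.$$

Both lemmas are proved in Appendix C.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. If $m\ge d\log(2d)\,2^{C\ell^2}$, the learner runs in time polynomial in $H$ and the input size, and on every instance*
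$$\mathbb E\sup_r|V^{\hat\pi}-V^{\pi_E}|\le CH\sqrt{\frac{Hd}{m\ell}+2^{-\ell}}.$$

*Proof.* The running time follows from Lemma 6.3 and $2^\ell\le m$. For the bound, we may assume $\varepsilon_1\le1$.

Write $\tilde g_t=(1-\delta)g_{\sigma_t}+\delta\nu$. By (5), we have $\delta\nu\le q_t\le2^{\ell+1}\nu$. Both $\tilde g_t/q_t$ and $\rho'/q_t$ therefore take values in $[0,R]$.

*Optimization.* The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives
$$\mathbb E_{\hat\rho}\log\frac{q_{t+1}}{q_t}\ge\beta\big(\mathbb E_{\hat\rho}[\tilde g_t/q_t]-1\big)-\beta^2R^2.$$
The left sides sum to at most $\ell+1$. Hence the average over $t$ of $\mathbb E_{\hat\rho}[\tilde g_t/q_t]$ is at most $1+2\delta$. The average of $\mathbb E_{\hat\rho}[g_{\sigma_t}/q_t]$ is then at most $(1+2\delta)/(1-\delta)\le1+4\delta$. Let $q$ be the iterate chosen in Step 4. By Lemma 6.3,
$$\mathbb E\,\mathbb E_{\hat\rho}[\rho'/q]\le1+7\delta.$$

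*Generalization.* A rule has a description of $O(\ell\log 2d)$ bits, and $q$ is determined by the forest and at most $T$ lists of rules. So $q$ lies in a family $\mathcal Q$ that depends only on the forest, with
$$\log|\mathcal Q|\le d\log(2d)\,2^{O(\ell^2)}.$$
The third batch is independent of $\mathcal Q$ and $\rho'$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{q'\in\mathcal Q}\big(\mathbb E_{\rho_E}[\rho'/q']-\mathbb E_{\hat\rho}[\rho'/q']\big)\le R\sqrt{\frac{\log|\mathcal Q|}{2m}}\le\delta$$
when $C$ is large enough. Thus $\mathbb E\,\mathbb E_{\rho_E}[\rho'/q]\le1+8\delta$.

*State-action discrepancy.* Lemma 6.2 gives $\rho'\le\rho_E+|\rho'-\rho^\circ|$, and hence $\mathbb E\sum_x\rho'(x)^2/q(x)\le1+9\delta$. It also gives $\mathbb E\sum_x\rho'(x)\ge1-\varepsilon_1$. By Cauchy–Schwarz,
$$\mathbb E\|q-\rho'\|_1^2\le\mathbb E\sum_x\frac{(q(x)-\rho'(x))^2}{q(x)}\le9\delta+2\varepsilon_1.$$
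Therefore
$$\mathbb E\|q-\rho_E\|_1\le\sqrt{9\delta+2\varepsilon_1}+\delta+\varepsilon_1=O(\sqrt{\varepsilon_1}).$$
Since $\rho_E\in\Omega$, the projection satisfies $D_{\rm TV}(\rho_{\hat\pi},\rho_E)\le\|q-\rho_E\|_1$. Inequality (1) completes the proof. ∎

**Corollary 6.1.** *Let $d$ and $S\ge H^4d^2$ be as in a polynomial regime, and fix a sufficiently small $\varepsilon>0$. To guarantee expected discrepancy at most $\varepsilon H$:*

1. *$\Theta(d)$ pairs are necessary and sufficient without a time limit.*
2. *$O(dH/\sqrt{\log H})$ pairs suffice for an efficient learner.*
3. *$\Omega(dH/\log H)$ pairs are necessary for every efficient learner, under Assumption 2.*

*Proof.* The first claim follows from (4), and the third from Theorem 5.2 with $\varepsilon<c_1$. For the second, apply Theorem 6.1 with $\ell=\lfloor\sqrt{\log_2H/(2C)}\rfloor$ and $m=\lceil2C^2dH/(\varepsilon^2\ell)\rceil$. For large $H$, we have $m\ge d\log(2d)\sqrt H$ and $2^{-\ell}\le\varepsilon^2/(2C^2)$. ∎

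## 7 Conclusion

Matching state-action distributions saves a factor $H$ in demonstrations over BC. Under the stated assumptions, only a factor between $\sqrt{\log H}$ and $\log H$ of this saving is available in polynomial time in large MDPs. An efficient guarantee that is linear in the horizon must therefore use more than the policy class and the dynamics. One sufficient addition is a small reward class that can be optimized efficiently.

These are worst-case results for independent state-action pairs, and they make no claim about particular control tasks. The exact power of $\log H$ remains open.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. *STOC*, 2025.
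- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.
- I. J. Good, G. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
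- J. Ho, S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.
- J. Li, A. Barron. Mixture density estimation. *NeurIPS*, 1999.
- M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.
- A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
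- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- T. Xu, Z. Li, Y. Yu. On value discrepancy of imitation learning. arXiv:1911.07027, 2019.
- T. Xu, Z. Li, Y. Yu. Error bounds of imitating policies and environments. arXiv:2010.11876, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*, 2016.
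- H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## Appendices

### A. Proofs for Section 4

**Proof of Lemma 4.1.** By (1), it suffices to bound total variation distances.

*BC.* Let $U$ be the set of unobserved features. Then
$$\mathbb E\sum_{j\in U}\rho_j=\sum_j\rho_j(1-\rho_j)^m\le d/m.\tag{6}$$
The runs of BC and the expert can be coupled until they meet $U$. By (2), this happens by time $\tau$ with probability at most $H\sum_{j\in U}\rho_j$.

*Tabular GAIL.* The support of $\rho_E$ has at most $S$ points, so $\mathbb E D_{\rm TV}(\hat\rho,\rho_E)\le\frac12\sqrt{S/m}$. Projection onto $\Omega$ at most doubles this distance.

*Scheffé GAIL.* For two policies in the class, $d_{\mathcal D}$ equals total variation. Hence $D_{\rm TV}(\rho_{\hat\pi},\rho_E)\le2d_{\mathcal D}(\hat\rho,\rho_E)$. Since $|\mathcal D|\le4^d$, the expectation is at most $2\sqrt{\log(2\cdot4^d)/(2m)}\le3\sqrt{d/m}$. ∎

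### B. Proofs for Section 5

**Proof of Theorem 5.2.** Put
$$\Delta=1-2\eta,\qquad d'=d-1,\qquad \ell=\lceil128\log(H(m+1))\rceil,\qquad N=H(m+1)^2.$$
Then $\ell=O(\log H)$. Let $\alpha$ be the largest power of $1/2$ not exceeding $\min\{1,\Delta d'H/(64m\ell)\}$.

*The instance.* Draw $N$ independent uniform *rows* $(j_{i,1},\dots,j_{i,\ell})\in[d']^\ell$. The states are an absorbing sink and the triples $(i,t,y)$ with $i\in[N]$, $0\le t\le\ell$ and $y\in\mathbb F_2$. For large $H$ there are at most $H^2m^2$ states.

With probability $\alpha$, the initial state is $(i,0,0)$ for a uniform $i$. Otherwise it is the sink. For $t<\ell$, the state $(i,t,y)$ has feature $j_{i,t+1}$, and action $a$ leads to $(i,t+1,y+a)$. On the step into layer $\ell$, the last coordinate is also flipped with probability $\eta$. The states $(i,\ell,y)$ are absorbing. They and the sink have feature $d$.

Draw $\theta\in\mathbb F_2^{d'}$ uniformly, and let the expert play $0$ on feature $d$. Put $\chi_i(\theta)=\sum_t\theta_{j_{i,t}}$. The reward is $1$ at the states $(i,\ell,\chi_i(\theta))$ and $0$ elsewhere. The expert is optimal.

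Let $p_{\rm err}$ be the probability that the $\ell$ actions of $\hat\pi$ in a uniform row $i$ do not sum to $\chi_i(\theta)$. The expected discrepancy is $\alpha\gamma^\ell H\Delta\,p_{\rm err}$, and $\gamma^\ell\ge1/2$ for large $H$. It therefore suffices to prove that $p_{\rm err}\ge1/4$ for large $H$.

*The test.* Let $Q=2^b$ be the largest power of two with $Q^2\le d'/2$, so that $Q^2>d'/8$. Let $J=\lceil\log H\rceil$ and $\lambda=bJ=\Theta(\log^2H)$. Identify $\mathbb F_Q^J$ with $\mathbb F_2^\lambda$ by an $\mathbb F_2$-linear isomorphism. The following test takes $m+1$ samples, which are either LPN samples with secret $k$ or uniform. Whenever it *aborts*, it outputs a fair coin.

**(i) Draw the pattern.** Draw the initial state and the time $\tau$ of each demonstration, and one more uniform row index $i^*$. A demonstration outside the sink is *inner* if $\tau<\ell$ and *terminal* otherwise. Abort if two row indices coincide, or if more than $d'/4$ demonstrations are inner.

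**(ii) Embed the secret.** Draw the rows of the inner demonstrations uniformly. Each inner demonstration shows two linear forms in $\theta$: a partial sum and an action. Their common kernel $Z\subseteq\mathbb F_2^{d'}$ has dimension at least $d'/2\ge Q^2$. Gaussian elimination finds a set $I$ of $Q^2$ coordinates and a linear map $E:\mathbb F_2^I\to Z$ with $E(v)|_I=v$.

Identify $I$ with $\mathbb F_Q^2$. For $j=(u,v)\in I$, put
$$g_j=v\cdot(1,u,\dots,u^{J-1})\in\mathbb F_2^\lambda.$$
The vector $\psi(k)=E\big((\langle g_j,k\rangle)_{j\in I}\big)$ is linear in $k$. So the test can also compute vectors $g_j$ for $j\notin I$, such that $\psi(k)_j=\langle g_j,k\rangle$ for all $j$.

Draw $\theta^0\in\mathbb F_2^{d'}$ uniformly. The simulated expert is $\theta=\theta^0+\psi(k)$, which the test does not know. Since $\psi(k)\in Z$, the inner demonstrations can be computed from $\theta^0$.

**(iii) Convert samples into rows.** For each terminal demonstration, and for $i^*$, take a new sample $(a,y)$ and draw a uniform row. Call a position *new* if its entry is some $(u,v)\in I$ whose component $u$ has not occurred earlier in the row. Abort if there are fewer than $J$ new positions.

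Otherwise, replace the components $v$ at the first $J$ new positions so that $\sum_tg_{j_{i,t}}=a$. This is an invertible Vandermonde system over $\mathbb F_Q$. Give the row the label $y+\chi_i(\theta^0)$. For a terminal demonstration, this label is the last coordinate of the state shown.

**(iv) Run the learner.** Draw all remaining rows uniformly and run the learner. Execute $\hat\pi$ from $(i^*,0,0)$. Accept if its $\ell$ actions sum to the label of row $i^*$.

*Probability of aborting.* Two indices coincide with probability at most $1/H$. The expected number of inner demonstrations is at most $m\alpha\ell/H\le\Delta d'/64$. By Markov's inequality, there are too many with probability at most $\Delta/16$.

For large $H$, we have $Q\ge2J$ and $\ell\ge32J$. Until $J$ new positions have appeared, each position is new with conditional probability at least $(Q-J)Q/d'\ge1/16$. By the Chernoff bound, a row fails with probability at most $e^{-\ell/128}\le1/(H(m+1))$. The total probability of aborting is at most $\Delta/16+2/H$.

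*LPN samples.* In step (iii), the new positions do not depend on the replaced components. Given the rest of the row, the replacements are a bijective function of the uniform vector $a$. Replacement therefore preserves the law of the row. The vector $\theta$ is uniform and independent of all rows and noise bits, because $\theta^0$ is. Finally,
$$y+\chi_i(\theta^0)=\Big\langle\sum_tg_{j_{i,t}},\,k\Big\rangle+e+\chi_i(\theta^0)=\chi_i(\theta)+e.$$
So the simulation can be coupled with the true experiment, and the two agree unless the test aborts. It accepts with probability at least
$$\tfrac12+\Delta\big(\tfrac12-p_{\rm err}\big)-\Delta/16-2/H.$$

*Uniform samples.* The label of row $i^*$ is a uniform bit independent of everything the learner and its policy see. The test accepts with probability exactly $1/2$.

The test has size $\mathrm{poly}(H)=2^{O(\sqrt\lambda)}$. If $p_{\rm err}<1/4$ for infinitely many $H$, then its advantage is at least $\Delta/8$ for infinitely many $\lambda$. This contradicts Assumption 2. Hence the claimed bound holds on average over the rows and $\theta$, and so for some fixed instance. ∎

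**Proof of Proposition 5.1.** We use the following theorem of Impagliazzo and Luby (1989). Let $f$ be computable in polynomial time and let $y$ be a uniform input. Suppose that, for some polynomial $p$, every efficient $A$ leaves statistical distance at least $1/p$ between $(A(f(y)),f(y))$ and $(y,f(y))$ at all large lengths. Then one-way functions exist.

Let $f$ map the coins used to draw the instance and the demonstrations to the learner's input. Truncating $\tau$ makes $f$ computable in polynomial time, with exponentially small error. An exact inverter would produce a table $\theta'$ whose joint law with the input equals that of $\theta$. By Lemma 4.1, both $\rho_{\pi_\theta}$ and $\rho_{\pi_{\theta'}}$ are within expected total variation $3\sqrt{d/m}$ of the output of Scheffé GAIL.

An efficient inverter with error below $1/(2H)$ would therefore give an efficient learner with expected discrepancy at most $6H\sqrt{d/m}+1$. The hypothesis excludes this for all large $H$, so the theorem applies. ∎

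### C. Proofs for Section 6

**Proof of Lemma 6.2.** In each tree, only the leaf reached by following $\theta$ can have nonzero weight, and that weight is at most $1$. Its run is an expert run, possibly cut short with label $\bot$. Hence $\rho^\circ\le\rho_E$.

Mass is lost in three ways.

- The event $\tau>\ell H$ has probability at most $e^{-\ell}\le\delta$.
- By (2) and Markov's inequality, the run meets more than $\ell$ features of $U$ with probability at most $H\sum_{j\in U}\rho_j/\ell$. By (6), this has expectation at most $Hd/(m\ell)$.
- One minus a product of numbers in $[0,1]$ is at most the sum of their complements. By (2) and Lemma 6.1, damping loses at most $\sum_jH\rho_j(1-\kappa(m\rho_j))\le Hd/(m\ell)$.

This proves the first inequality. Given the first batch, $\rho'(x)$ is an average of $M$ independent variables in $[0,1]$, so its variance is at most $\rho^\circ(x)/M$. Cauchy–Schwarz gives $\mathbb E\|\rho'-\rho^\circ\|_1\le\sqrt{2S/M}=\delta/R$. ∎

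**Proof of Lemma 6.3.** Condition on the first batch, the forest and the third batch. Set
$$\zeta=\frac{\delta}{\ell R},\qquad p=\frac{\zeta}{T\ell^2},\qquad \Lambda=\frac{2^{12\ell+2}}p,\qquad \vartheta=\frac{\zeta^2}{2\ell\Lambda}.$$
Each of $1/\zeta$, $1/p$, $\Lambda$ and $1/\vartheta$ is $2^{O(\ell)}$.

*Weights.* In round $t$, give each leaf labeled $x$ the weight $\hat\rho(x)/(Mq_t(x))$. This is at most the fixed weight $\hat\rho(x)/(M\delta\nu(x))$, and by (5) the fixed weights sum to at most $R$. Let $W(u)$ be the total round-$t$ weight of the leaves below node $u$. Extend $W$ additively to sets of nodes of equal depth.

The leaves reached by a strategy $\sigma$ have total weight $\mathbb E_{\hat\rho}[g_\sigma/q_t]$. Likewise,
$$\mathbb E_{\hat\rho}[\rho'/q_t]=\sum_{\text{leaves }u}\kappa_{h(u)}W(u).$$
We choose the decisions of $\sigma_t$ at depths $k=\ell-1,\dots,0$ in turn. Over all rounds there are $T\ell$ such *stages*.

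*Estimates of the literals.* Let $N_j$ count the occurrences of feature $j$ in the second batch. These counts are independent, with $N_j\sim\mathrm{Poisson}(m\rho_j)$. At each stage, select every feature independently with probability $p$. A feature is *spent* if it was selected at an earlier stage. Put
$$z_{(j,a)}=\frac{\omega(N_j)}p\,\mathbf 1\{j\text{ is selected and not spent}\}\,\mathbf 1\{a=\theta_j\}.$$
The learner can compute this, because $\omega(0)=0$ and the batch reveals $\theta_j$ when $N_j\ge1$.

Let the *past* consist of the earlier selections and the counts of the spent features. It determines all earlier computations. Given the past, the variables $z_{(j,\theta_j)}$ are independent and have second moments at most $\Lambda$. The mean of $z_e$ is $\kappa_e$ if the feature of $e$ is not spent, and $0$ otherwise.

A given path contains a spent feature with probability at most $\ell\cdot T\ell p=\zeta$. Comparing with the fixed weights, we get
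$$\mathbb E\big[\text{total weight of the leaves whose path contains a spent feature}\big]\le\zeta R.\tag{7}$$

*Classes.* Fix the depth $k$ and a feature $j$. Start with all nodes of depth $k$ that split on $j$, and let $W_0$ be their total weight. While the remaining weight $W_1$ exceeds $\zeta W_0$, do the following.

1. Choose a set $K$ of literals that is maximal, under inclusion, subject to this condition: the remaining nodes with $K\subseteq h(u)$ have weight at least $\vartheta^{|K|}W_1$.
2. Remove these nodes and call them a *class* $\mathcal C$ with kernel $K$.

The empty set satisfies the condition. Every set that satisfies it lies in some $h(u)$, so $K$ can be found by enumerating at most $2^\ell$ subsets per node. Each class has weight at least $\vartheta^\ell\zeta W_0$, so there are at most $\vartheta^{-\ell}/\zeta$ classes. By maximality, every nonempty set $L$ of literals disjoint from $K$ satisfies
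$$W(\{u\in\mathcal C:L\subseteq h(u)\})\le\vartheta^{|L|}\,W(\mathcal C).\tag{8}$$

*Decisions.* For a node $u$ from which all decisions have been made, let $\mathrm{Val}(u)$ be the weight of the leaf that they reach. For an inner node $u$ of depth $k$ with children $u_0,u_1$, put $A(u)=\mathrm{Val}(u_1)-\mathrm{Val}(u_0)$. Then $|A(u)|\le W(u)$. The classes and the numbers $A(u)$ are determined by the past. For a class $\mathcal C$ with kernel $K$, define
$$\Gamma_{\mathcal C}=\sum_{u\in\mathcal C}A(u)\prod_{e\in h(u)\setminus K}\kappa_e,\qquad \hat\Gamma_{\mathcal C}=\sum_{u\in\mathcal C}A(u)\prod_{e\in h(u)\setminus K}z_e.$$
Append the rules $(k,j,K,a_{\mathcal C})$ with $a_{\mathcal C}=\mathbf 1\{\hat\Gamma_{\mathcal C}>0\}$, in the order in which the classes were removed. The first rule matching a node of $\mathcal C$ is then the rule of $\mathcal C$. The complete list has at most $d\ell\vartheta^{-\ell}/\zeta=d\,2^{O(\ell^2)}$ rules, and the running time is as claimed.

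*Estimation error.* Condition on the past. For $u,u'\in\mathcal C$, let $L=(h(u)\cap h(u'))\setminus K$. Consider the two corresponding products of the variables $z_e$. If either contains a literal that disagrees with $\theta$, that product is zero. Otherwise their covariance is zero when $L$ is empty, and lies in $[0,\Lambda^{|L|}]$ in general. By (8),
$$\mathrm{Var}(\hat\Gamma_{\mathcal C})\le\sum_{u\in\mathcal C}W(u)\sum_{\emptyset\ne L\subseteq h(u)\setminus K}(\Lambda\vartheta)^{|L|}W(\mathcal C)\le\big((1+\Lambda\vartheta)^\ell-1\big)W(\mathcal C)^2\le\zeta^2W(\mathcal C)^2.$$
The conditional bias of $\hat\Gamma_{\mathcal C}$ is at most the weight of the nodes in $\mathcal C$ whose path contains a spent feature. Summing over all classes of depth $k$ and using (7), we obtain
$$\mathbb E\sum_{\mathcal C}|\hat\Gamma_{\mathcal C}-\Gamma_{\mathcal C}|\le2\zeta R.\tag{9}$$

*Comparison with the damped expert.* Let $\Phi_k=\sum_u\kappa_{h(u)}\mathrm{Val}(u)$, where the sum runs over the nodes of depth $k$ and the leaves of smaller depth. Then
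$$\Phi_\ell=\mathbb E_{\hat\rho}[\rho'/q_t],\qquad \Phi_0=\mathbb E_{\hat\rho}[g_{\sigma_t}/q_t].$$
Write $j(u)$ for the feature on which $u$ splits. Since $\mathrm{Val}\ge0$ and $\kappa_{(j,a)}\le\mathbf 1\{a=\theta_j\}$,
$$\Phi_{k+1}-\Phi_k\le\sum_{\text{inner }u\text{ of depth }k}\kappa_{h(u)}A(u)\big(\theta_{j(u)}-\sigma_t(u)\big).$$

Nodes outside all classes contribute at most $\zeta R$. A class contributes $\kappa_K\Gamma_{\mathcal C}(\theta_j-a_{\mathcal C})$. This is at most $|\hat\Gamma_{\mathcal C}-\Gamma_{\mathcal C}|$, because $0\le\kappa_K\le1$ and $\hat\Gamma_{\mathcal C}(\theta_j-a_{\mathcal C})\le0$.

By (9), $\mathbb E[\Phi_{k+1}-\Phi_k]\le3\zeta R$. Summing over the $\ell$ depths gives $\mathbb E[\Phi_\ell-\Phi_0]\le3\ell\zeta R=3\delta$. ∎
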